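\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}

\title{Semidefinite Programming with Side Information Computes Maximum Likelihood Below the Exact Recovery Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semidefinite programming (SDP) for community detection with side information is known to return the true labels whenever exact recovery is possible. This paper asks whether it still computes the maximum likelihood estimate when exact recovery is impossible. For the binary censored and stochastic block models with logarithmic degree and noisy labels, we find two sharp thresholds. Let $\lambda$ be the weight of a noisy label relative to an edge, and let $\eta$ be the exponent in the known exact recovery condition $\eta>1$. First, if $\lambda$ is bounded away from the integers, the signs of the SDP solution equal the maximum likelihood estimate at every node when $\eta>1/2$, and they do not when $\eta<1/2$. For constant label noise, this is half the edge density needed for exact recovery. Second, the SDP solution has rank one when $\min\{\zeta,2\eta\}>1$ and does not when $\min\{\zeta,2\eta\}<1$, where $\zeta\ge\eta$ is an explicit exponent that depends on the distance from $\lambda$ to the nearest integer. Thus the relaxation can be tight with half the edges needed for exact recovery, and more accurate side information can destroy its tightness.
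\end{abstract}

\section{Introduction}

Community detection infers latent node labels from the edges of a graph. Its standard models include the stochastic block model and the censored block model. When the average degree is logarithmic in the number of nodes, both have a sharp threshold for exact recovery, that is, for classifying every node correctly~\cite{ABH,MNS,ABBS,HWX2}. Maximum likelihood detection in these models is a binary quadratic program, and its semidefinite programming (SDP) relaxation attains the threshold~\cite{HWX1,HWX2,Bandeira}.

Nodes often come with observations of their own, called side information, which can move the exact recovery threshold~\cite{SN,Asadi}. Esmaeili, Saad, and Nosratinia~\cite{ESN} formulated an SDP in which noisy labels enter as a linear term, and showed that it attains the new threshold.

These results prove that the relaxation computes the maximum likelihood estimate by proving that both equal the true labels. Below the threshold this argument is unavailable. Bandeira, Khoo, and Singer~\cite{BKS} observed that some relaxations remain tight, meaning that they have a rank-one solution, even though maximum likelihood does not return the truth. This has been proved for continuous problems such as phase synchronization~\cite{BBS,ZB}. For binary labels without side information, Fei and Chen~\cite{FC} and Gao and Zhang~\cite{GZ} showed that SDP attains the optimal exponent of the misclassification rate. This determines the order of the number of errors, but not whether SDP and maximum likelihood make the same errors. Coja-Oghlan~\cite{CO} computes a minimum bisection below the exact recovery threshold by a different algorithm, which combines spectral and combinatorial steps. Guo, Fang, and Lu~\cite{GFL} recently determined when the planted partition solves an SDP with logarithmically many communities; that threshold lies above the exact recovery threshold. To our knowledge, it has not been determined when a community detection SDP returns a maximum likelihood estimate that differs from the true labels.

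This paper answers that question for the noisy-label SDP of~\cite{ESN}. The edges at a node contribute an integer to its log-likelihood ratio, in suitable units, while its noisy label contributes $\pm\lambda$. If $\lambda$ is not an integer, no node can be tied, and the relaxation benefits from this even when the side information is too weak to affect exact recovery. We prove the following.
\begin{itemize}
\item Taking signs of the SDP solution gives exactly the maximum likelihood estimate down to a sharp threshold. For constant label noise, this threshold is half the edge density required for exact recovery. Above it we also give a formula for every entry of the SDP label vector (Theorems~\ref{thm:round} and~\ref{thm:roundconv}).
\item Tightness has a second sharp threshold, which depends on the fractional part of $\lambda$. For constant label noise, it takes every value between one half of the exact recovery threshold and the threshold itself (Theorems~\ref{thm:tight} and~\ref{thm:tightconv}).
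\end{itemize}

The main technical step is a bound on the optimal solution that holds in the neighborhood of every node, whether or not the relaxation is tight. It reduces the SDP to small systems of equations on clusters of atypical nodes. Several ingredients come from earlier work. The dual certificate is the usual one~\cite{JMO,HWX1,ESN}. Its use for error bounds outside the tight regime is due to~\cite{FC}. Raising its small diagonal entries, and eliminating typical nodes by a Schur complement, both appear in~\cite{GFL}. The vector fixed-point equation is analyzed globally in~\cite{GZ}; we iterate it over growing balls, in the spirit of the Combes--Thomas estimate~\cite{CT}. The converses expose a small set of nodes last, as in~\cite{ABH,HWX2,ESN}.

Notation: $\mathbf I$, $\mathbf J$ and $\one$ are the identity matrix, the all-one matrix and the all-one vector. The Euclidean and spectral norms are written $\|\cdot\|$. Restrictions to index sets are written $U_P$ and $A_{PQ}$. We put $\ell\triangleq\log n$ and $\sgn(0)\triangleq1$. An event holds with high probability if its probability tends to one. The letters $c$ and $C$ denote positive constants that may change from line to line.

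\section{System Model}

The true labels $X^*=(x_1^*,\dots,x_n^*)$ are independent and uniform on $\{\pm1\}$. We observe a symmetric matrix $G$ with zero diagonal and a vector $Y$. Given $X^*$, the variables $G_{ij}$, $i<j$, and $y_i$ are independent. Nodes $i,j$ are neighbors if $G_{ij}\ne0$, and $k_i$ is the degree of node $i$.

\subsection{Binary Censored Block Model}
Fix $a>0$ and $\xi\in(0,\frac12)$. The entry $G_{ij}$ equals $x_i^*x_j^*$ with probability $(1-\xi)a\ell/n$, equals $-x_i^*x_j^*$ with probability $\xi a\ell/n$, and is zero otherwise. Set
\[
\rho_1\triangleq a(1-\xi),\qquad \rho_2\triangleq a\xi,\qquad T_1\triangleq\log\frac{1-\xi}{\xi},\qquad \tau\triangleq0 .
\]

\subsection{Binary Symmetric Stochastic Block Model}
Fix $a>b>0$. The entry $G_{ij}$ is Bernoulli with mean $p=a\ell/n$ if $x_i^*=x_j^*$, and with mean $q=b\ell/n$ otherwise. Set
\[
\rho_1\triangleq\frac a2,\qquad \rho_2\triangleq\frac b2,\qquad T_1\triangleq\log\frac{p(1-q)}{q(1-p)},\qquad \tau\triangleq\frac1{T_1}\log\frac{1-q}{1-p}.
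\]
In both models $T_1\to T\triangleq\log(\rho_1/\rho_2)$, and $\log\PP(G|X)=\frac{T_1}4X^T(G-\tau\mathbf J)X$ up to a term free of $X$.

\subsection{Side Information: Noisy Labels}
Each $y_i$ equals $-x_i^*$ with probability $\alpha=\alpha_n>0$ and equals $x_i^*$ otherwise. With $T_2\triangleq\log\frac{1-\alpha}{\alpha}$, we assume that $\limsup\alpha<\frac12$ and $T_2/\ell\to\beta\in[0,\infty)$. Constant label noise has $\beta=0$. Up to a constant, $\log\PP(Y|X)=\frac{T_2}2X^TY$.

\section{Maximum Likelihood Detection via SDP}

For a weight $\lambda>0$, consider the binary program
\begin{equation}\label{eq:ML}
\max_{X\in\{\pm1\}^n}\ X^T(G-\tau\mathbf J)X+2\lambda X^TY
\end{equation}
and its relaxation
\begin{align}\label{eq:SDP}
\max_{X,Z}\quad&\langle G-\tau\mathbf J,Z\rangle+2\lambda X^TY\nonumber\\
\text{subject to}\quad&\begin{bmatrix}1&X^T\\X&Z\end{bmatrix}\succeq0,\qquad Z_{ii}=1,\quad i\in[n].
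\end{align}
For $\lambda=\lambda^*\triangleq T_2/T_1$, the program~\eqref{eq:ML} is maximum likelihood detection. For the censored block model,~\eqref{eq:SDP} is then exactly the SDP of~\cite{ESN}. For the stochastic block model,~\cite{ESN} takes communities of equal size and imposes $\langle\mathbf J,Z\rangle=0$. We use instead the term $\tau\mathbf J$, which gives the exact likelihood for independent labels.

The results hold for $\lambda^*$, and more generally for any deterministic weights with $\lambda-\lambda^*=o(\ell)$ and $\liminf\lambda>0$. We assume that
\[
\theta_n\triangleq\dist(\lambda,\mathbb Z)\to\theta\in[0,\tfrac12],
\]
which can always be arranged along subsequences. Define
\[
\mu\triangleq\rho_1-\rho_2,\qquad \omega\triangleq\frac\beta T=\lim\frac\lambda\ell,\qquad m\triangleq\mu+\omega,\qquad s_0\triangleq\sqrt{\omega^2+4\rho_1\rho_2},
\]
and, with $0\log0=0$,
\[
\Lambda(t_1,t_2)\triangleq\sum_{r=1}^2\Big(\rho_r-t_r+t_r\log\frac{t_r}{\rho_r}\Big),\qquad
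\psi(s)\triangleq\Lambda\Big(\frac{s-\omega}2,\frac{s+\omega}2\Big),\quad s\ge\omega .
\]
A node has degree about $s\ell$ and nearly balanced evidence for its two labels with probability $n^{-\psi(s)+o(1)}$. Since $\psi'(s)=\frac12\log\frac{s^2-\omega^2}{4\rho_1\rho_2}$, the function $\psi$ decreases up to $s_0$ and increases afterwards. The two exponents of this paper are
\begin{align*}
\eta&\triangleq\psi(s_0)=\rho_1+\rho_2-s_0+\frac\omega2\log\frac{\rho_1(s_0+\omega)}{\rho_2(s_0-\omega)},\\
\zeta&\triangleq\psi\big(\max\{s_0,\theta m\}\big)\ \ge\ \eta .
\end{align*}
The first is the function called $\eta(a,\beta)$ or $\eta(a,b,\beta)$ in~\cite{ESN}. The exact recovery threshold found in~\cite{SN,ESN} is $\eta=1$ when $\beta<\mu T$, and $\beta=1$ when $\beta\ge\mu T$.

\subsection{Sign Rounding}

For a maximizer $\bar X$ of~\eqref{eq:ML}, let $4\Delta_i$ be the decrease in the objective when $\bar x_i$ alone is flipped.

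\begin{Theorem}\label{thm:round}
Under either graph model with noisy labels, let $\theta>0$ and
\[
\eta>\tfrac12 .
\]
Then, with high probability,~\eqref{eq:ML} has a unique maximizer $\bar X$, and every optimal solution $(\widehat X,\widehat Z)$ of~\eqref{eq:SDP} satisfies $\sgn(\widehat X)=\bar X$. Moreover, uniformly over optimal solutions,
\begin{equation}\label{eq:formula}
\max_{i\in[n]}\ \Big|\hat x_i-\bar x_i\min\Big\{1,\frac{m\ell\,\Delta_i}{k_i}\Big\}\Big|\to0
\end{equation}
in probability, where the minimum is read as $1$ if $k_i=0$.
\end{Theorem}
\begin{proof}
The proof is in Appendix~\ref{app:round}.
\end{proof}

\begin{Theorem}\label{thm:roundconv}
Under either graph model with noisy labels, let $\theta>0$ and
\[
\eta<\tfrac12 .
\]
Then, with high probability, for every optimal solution of~\eqref{eq:SDP} the vector $\sgn(\widehat X)$ is not a maximizer of~\eqref{eq:ML}. Flipping a single label improves it.
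\end{Theorem}
\begin{proof}
The proof is in Appendix~\ref{app:roundconv}.
\end{proof}

\subsection{Tightness of the Relaxation}

A rank-one solution needs no rounding, and it certifies that~\eqref{eq:ML} has been solved. Formula~\eqref{eq:formula} shows what can prevent this. The margin $\Delta_i$ is at least $\theta-o(1)$, so a node can become fractional only if its degree exceeds roughly $\theta m\ell$. The exponent $\zeta$ counts the nearly tied nodes of such degree, while $2\eta$ counts adjacent pairs of nearly tied nodes.

\begin{Theorem}\label{thm:tight}
Under either graph model with noisy labels, let
\[
\min\{\zeta,2\eta\}>1 .
\]
Then, with high probability,~\eqref{eq:ML} has a unique maximizer $\bar X$, and $(\bar X,\bar X\bar X^T)$ is the unique optimal solution of~\eqref{eq:SDP}.
\end{Theorem}
\begin{proof}
The proof is in Appendix~\ref{app:tight}.
\end{proof}

\begin{Theorem}\label{thm:tightconv}
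Under either graph model with noisy labels, let
\[
\min\{\zeta,2\eta\}<1 .
\]
Then, with high probability, the value of~\eqref{eq:SDP} is strictly larger than that of~\eqref{eq:ML}, and no optimal $\widehat Z$ has rank one.
\end{Theorem}
\begin{proof}
The proof is in Appendix~\ref{app:tightconv}.
\end{proof}

\begin{Remark}
Tightness extends past exact recovery for two separate reasons. If $\theta m>s_0$, then $\zeta>\eta$. If $\beta>\mu T$, then $\eta>\beta$ by~\eqref{eq:sym} below, and throughout the region $\mu T<\beta<1<\eta$ the relaxation is tight for every $\theta$. In this range $\eta$ no longer determines exact recovery, but it still governs the SDP.
\end{Remark}

\begin{Remark}
The likelihood weight need not be the best weight for obtaining the maximum likelihood estimate in rank-one form. Appendix~\ref{app:round} shows that the maximizer in Theorem~\ref{thm:round} depends on $\lambda$ only through $\lfloor\lambda\rfloor$. Suppose that $\lambda^*$ is bounded away from the integers, and run~\eqref{eq:SDP} with $\lambda=\lfloor\lambda^*\rfloor+\frac12$. If the condition of Theorem~\ref{thm:tight} holds with $\theta=\frac12$, then with high probability the solution has rank one and $\widehat X$ is the maximum likelihood estimate.
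\end{Remark}

\section{Numerical Results}

The numbers in this section are evaluations of the threshold formulas, not simulations. For the censored block model with $\beta=0$, let $t_0=2\sqrt{\xi(1-\xi)}$ and $t=\max\{t_0,\theta(1-2\xi)\}$. Then
\[
\eta=a(1-t_0),\qquad \zeta=a\Big(1-t+t\log\frac t{t_0}\Big).
\]
Table~\ref{tab} lists the critical values of $a$. Sign rounding gains a factor of two for every $\xi$. With $\beta=0$, tightness gains only when the edges are reliable: the inequality $\theta m>s_0$ holds for some $\theta$ exactly when $\rho_1/\rho_2>9+4\sqrt5$.

\begin{table}[h]
\centering
\caption{Critical values of $a$ in the censored block model with $\beta=0$.}
\label{tab}
\begin{tabular}{@{}cccccc@{}}
\toprule
$\xi$ & Exact recovery & Tight, $\theta=0$ & Tight, $\theta=\frac14$ & Tight, $\theta=\frac12$ & Sign rounding, $\theta>0$\\ \midrule
$0.2$ & 5.000 & 5.000 & 5.000 & 5.000 & 2.500\\
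$10^{-2}$ & 1.248 & 1.248 & 1.241 & 1.051 & 0.624\\
$10^{-3}$ & 1.067 & 1.067 & 0.915 & 0.653 & 0.534\\
$10^{-4}$ & 1.020 & 1.020 & 0.724 & 0.510 & 0.510\\ \bottomrule
\end{tabular}
\end{table}

Tightness is not monotone in the quality of the side information. Take $\xi=0.01$, $a=1.15$ and $\lambda=\lambda^*$. Exact recovery is impossible for every constant $\alpha$. The relaxation is tight for $\alpha\approx0.091$, where $\lambda^*=\frac12$. It is not tight for $\alpha=0.01$, where $\lambda^*=1$. It is tight again for $\alpha\approx0.001$, where $\lambda^*=\frac32$.

For an example with strong side information, take $\xi=0.25$, $a=0.5$ and $\beta=0.9$. Here $\mu T<\beta<1$, so exact recovery is impossible. However $\eta\approx1.17$, so the relaxation is tight.

\section{Conclusion}

This paper found the sharp thresholds at which SDP with noisy labels computes the maximum likelihood estimate, after sign rounding and in rank-one form. Both can lie strictly below the exact recovery threshold, and the second depends on the fractional part of the weight given to the side information. We have not treated the boundary cases, the rounding threshold at $\theta=0$, larger side information alphabets, or the program with a hard balance constraint.

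\appendices

\section{Properties of the Random Instance}\label{app:random}

We condition on $X^*$ and assume $|\sum_ix_i^*|\le n^{2/3}$, which holds with high probability. Define
\[
A_{ij}\triangleq x_i^*G_{ij}x_j^*,\qquad B\triangleq A-\tau(X^*X^{*T}-\mathbf I),\qquad w_i\triangleq\lambda x_i^*y_i,\qquad f_i\triangleq w_i+\sum_jA_{ij}.
\]
In all appendices we substitute $x_i\mapsto x_i^*x_i$ and $Z_{ij}\mapsto x_i^*Z_{ij}x_j^*$. The true labeling becomes $\one$, and up to a constant the objective becomes
\[
\Phi\triangleq\langle B,Z\rangle+2w^TX .
\]
The matrix $B$ has zero diagonal, $\tau=O(\ell/n)$, and
\begin{equation}\label{eq:mean}
\mathbb E[B]=\frac\ell n\big(\mu\mathbf J+\nu_nX^*X^{*T}\big)+O(\ell/n)\,\mathbf I .
\end{equation}
Here $\nu_n=0$ in the censored block model. In the stochastic block model,
\[
\nu_n=\frac{a+b}2-\frac{n\tau}\ell\to\frac{a+b}2-\frac{a-b}{\log(a/b)} .
\]
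The logarithmic mean of $a$ and $b$ lies strictly between $b$ and $(a+b)/2$. Hence in both models $\nu_n\ge0$ for large $n$, and $\nu\triangleq\lim\nu_n<\mu$.

Fix $\epsilon\in(0,(m-\nu)/3)$, on which constants may depend, and let $\delta\triangleq\ell/\log\ell$. A node is \emph{regular} if $|f_i-m\ell|\le\epsilon\ell$, and \emph{exceptional} otherwise. These two sets are denoted by $\cR$ and $\cE$. A node is \emph{soft} if $|f_i|\le\delta$; for large $n$, soft nodes are exceptional. Let $N_r(i)$ be the set of nodes within graph distance $r$ of $i$, let $\cR_i$ be the set of regular neighbors of $i$, and define
\[
g_i\triangleq w_i+\sum_{j\in\cR_i}A_{ij},\qquad \kappa_i\triangleq\sum_{j\in\cR_i}\frac1{f_j}.
\]

\begin{Lemma}\label{lem:ld}
For $W\subset[n]\setminus\{i\}$, put $f_i^W\triangleq w_i+\sum_{j\in W}A_{ij}$ and $k_i^W\triangleq\sum_{j\in W}|A_{ij}|$. Fix $s\ge s_0$ and a sequence $n'=n-o(n)$. The following hold for large $n$, uniformly over $i$ and deterministic $W$ with $|W|\ge n'$.
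\begin{enumerate}
\item[(a)] $\PP(|f_i^W-m\ell|>\epsilon\ell/2)\le n^{-2c_0}$ for a constant $c_0\in(0,\frac12)$.
\item[(b)] $\PP(|f_i^W|\le2\delta)\le n^{-\eta+o(1)}$ and $\PP(|f_i^W|\le2\delta,\ k_i^W\ge s\ell)\le n^{-\psi(s)+o(1)}$.
\item[(c)] $\PP(f_i^W=g,\ |k_i^W-s\ell|\le2)\ge n^{-\psi(s)+o(1)}$ for each $g\in\{\theta_n,-\theta_n\}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $k^+$ and $k^-$ count the entries $+1$ and $-1$ among $A_{ij}$, $j\in W$. They are multinomial counts in the censored model and independent binomials in the stochastic block model. Their means are $(\rho_1+o(1))\ell$ and $(\rho_2+o(1))\ell$, and they are independent of $w_i$. By the Chernoff bound, for every $L$ there is $C$ with $\PP(k^++k^->C\ell)\le n^{-L}$. Uniformly over the $O(\ell^2)$ remaining values, Stirling's formula gives
\begin{equation}\label{eq:local}
\PP(k^+=t_1\ell,\ k^-=t_2\ell)=n^{-\Lambda(t_1,t_2)+o(1)} .
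\end{equation}
The function $\Lambda$ is continuous and nonnegative, and vanishes only at $(\rho_1,\rho_2)$. If $\beta=0$, then $w_i=o(\ell)$. If $\beta>0$, then $w_i=(\omega+o(1))\ell$ except with probability $\alpha=n^{-\beta+o(1)}$. This proves (a).

Suppose that $f_i^W=o(\ell)$ and $k_i^W=(t+o(1))\ell$. If $w_i=\lambda$, then $(t_1,t_2)=(\frac{t-\omega}2,\frac{t+\omega}2)+o(1)$, and the exponent in~\eqref{eq:local} is $\psi(t)+o(1)$. If $w_i=-\lambda$, the two arguments are exchanged and the probability has an extra factor $\alpha$. The total exponent is unchanged, because
\begin{equation}\label{eq:sym}
\psi(t)-\Lambda\Big(\frac{t+\omega}2,\frac{t-\omega}2\Big)=\omega\log\frac{\rho_1}{\rho_2}=\beta .
\end{equation}
Summing over the values of $(k^+,k^-)$ gives (b). For (c), choose $w_i\in\{\pm\lambda\}$ so that $g-w_i$ is an integer. Since $s>\omega$, there is a pair $(k^+,k^-)$ with difference $g-w_i$ and sum within $2$ of $s\ell$. This single outcome has the required probability.
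\end{proof}

\begin{Lemma}\label{lem:geo}
There are constants $c,C,K$ such that the following hold with high probability.
\begin{enumerate}
\item[(a)] All degrees are at most $C\ell$, and any two nodes have at most two common neighbors.
\item[(b)] $\|B-\frac\ell n(\mu\mathbf J+\nu_nX^*X^{*T})\|\le C\sqrt\ell$, and $\|A_{PP}\|\le C\sqrt\ell$ for every $P$ with $|P|\le n/\ell$.
\item[(c)] $\one^Tw\ge c\lambda n$ and $\|w-\lambda\one\|^2=o(\lambda\ell n)$.
\item[(d)] $|\cE|\le n^{1-c_0}$, and $|N_{r_0}(i)\cap\cE|\le K$ for all $i$, where $r_0\triangleq\lfloor c_0\ell/\log\ell\rfloor$.
\item[(e)] If $\eta>\frac12$, any two soft nodes are at distance at least three.
\end{enumerate}
\end{Lemma}

\begin{proof}
Part (a) follows from the Chernoff bound and from $n^5(C\ell/n)^6\to0$.

For (b) we use~\cite[Theorem~5]{HWX1} in the following form. If a symmetric matrix with zero diagonal has independent $[0,1]$-valued entries above the diagonal, with means $O(\ell/n)$, then with high probability it is within $O(\sqrt\ell)$ of its mean in spectral norm. Apply this to the entrywise positive and negative parts of $A$. Then use~\eqref{eq:mean} and $\|(\mathbb E A)_{PP}\|\le C|P|\ell/n$.

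For (c), the number of wrong noisy labels is $n_-=(\alpha+o(1))n$ with high probability. We have $\one^Tw=\lambda(n-2n_-)$ and $\|w-\lambda\one\|^2=4\lambda^2n_-$. Also $\lambda n_-=o(\ell n)$, since either $\omega=0$ or $\alpha\to0$.

The first claim in (d) follows from Lemma~\ref{lem:ld}(a) and Markov's inequality. If a ball of radius $r_0$ contains $K$ exceptional nodes, the breadth-first paths to them from the center form a tree with $K$ marked nodes and $h\le Kr_0$ edges. Build this tree one path at a time, recording where each path leaves the current tree and its remaining length. This shows that there are at most $(Kr_0+1)^{2K}=n^{o(1)}$ shapes. Each shape has at most $n^{h+1}$ placements, and a placement is present with probability at most $(C\ell/n)^h$.

Let $W$ be the complement of a placement. The tree has $o(\ell)$ nodes, so a marked node is exceptional only if the event in Lemma~\ref{lem:ld}(a) occurs for this $W$. These $K$ events are independent of each other and of the tree edges. The union bound is therefore
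\[
n^{1+o(1)}(C\ell)^{Kr_0}n^{-2Kc_0}=n^{1-Kc_0+o(1)},
\]
which vanishes for $K>1/c_0$.

For (e), apply the same count to paths of one or two edges with soft endpoints. Lemma~\ref{lem:ld}(b) gives the bound $n^{1-2\eta+o(1)}$.
\end{proof}

The next lemma supplies the two configurations used in the converses.

\begin{Lemma}\label{lem:plant}
\begin{enumerate}
\item[(a)] If $s\ge s_0$ and $\psi(s)<1$, then with high probability there is an exceptional node $i$ with no exceptional neighbor, with $g_i=\theta_n$ and $\kappa_i=s/m+o(1)$.
\item[(b)] If $\eta<\frac12$, then with high probability there are exceptional nodes $i,j$ with $A_{ij}=1$ and no other exceptional neighbors, with $g_i=-g_j=\theta_n$ and $\kappa_i,\kappa_j=s_0/m+o(1)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Fix a set $H$ of $\lfloor n/\ell^2\rfloor$ nodes in one community. A given node has more than $\delta$ neighbors in $H$ with probability at most $(C/(\ell\delta))^\delta=n^{-2+o(1)}$. Thus, with high probability, no node does.

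First expose $A$ and $w$ inside $H^c$. For $j\in H^c$, the ratio $f_j^{H^c\setminus\{j\}}/\ell$ tends to $m$ in probability, uniformly in $j$. Let $W$ be the set of $j\in H^c$ for which this ratio is within $\epsilon_n$ of $m$. If $\epsilon_n\to0$ slowly enough, Markov's inequality gives $|W|=n-o(n)$ with high probability. On the event of the previous paragraph, every $j\in W$ has $f_j=(m+o(1))\ell$ and is regular.

Next expose $w$ on $H$ and the edges between $H$ and $H^c$. Call $i\in H$ a $(g,s)$-candidate if the event in Lemma~\ref{lem:ld}(c) occurs and $i$ has no neighbor in $H^c\setminus W$. The second requirement is independent of the first and has probability $n^{-o(1)}$. The nodes of $H$ are therefore candidates independently, each with probability at least $n^{-\psi(s)+o(1)}$.

Finally expose the edges inside $H$. In case (a), a $(\theta_n,s)$-candidate exists with high probability. The first one has no neighbor in $H$ with probability $1-O(1/\ell)$, and it then has the stated properties.

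In case (b), split $H$ into halves. With high probability the first half contains at least $n^{1/2+c}$ $(\theta_n,s_0)$-candidates, and the second contains as many $(-\theta_n,s_0)$-candidates. Test the pairs formed by one candidate of each kind, in a fixed order, for the event $A_{ij}=1$. Each test succeeds with probability at least $c\ell/n$, so some test succeeds with high probability. Given the first successful pair, every other entry inside $H$ is nonzero with probability $O(\ell/n)$. Hence, with probability $1-O(1/\ell)$, neither endpoint has another neighbor in $H$. This pair has the stated properties.
\end{proof}

\section{Structure of the Optimal Solutions}\label{app:structure}

This appendix is deterministic. We assume the conclusions of Lemma~\ref{lem:geo} and take $n$ large. All error terms are uniform over nodes, optimal solutions and such instances.

A feasible point of~\eqref{eq:SDP} is given by unit vectors $v_0,\dots,v_n$, with $x_i=\langle v_i,v_0\rangle$ and $Z_{ij}=\langle v_i,v_j\rangle$. A binary vector corresponds to $v_i=x_iv_0$. An \emph{optimizer} means an optimal solution of either~\eqref{eq:ML} or~\eqref{eq:SDP} in this form.

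\begin{Lemma}\label{lem:opt}
\begin{enumerate}
\item[(a)] For every optimizer there are $d_i\ge0$ with
\begin{equation}\label{eq:stat}
d_iv_i=\sum_jB_{ij}v_j+w_iv_0,\qquad i\in[n].
\end{equation}
For an optimal solution of~\eqref{eq:SDP}, the matrix $D=\diag(d_i)$ satisfies $D-B\succeq0$.
\item[(b)] For binary $\bar X$, put $\bar d_i=\bar x_i((B\bar X)_i+w_i)$ and $M=\diag(\bar d_i)-B$. Every feasible $v$ satisfies
\begin{equation}\label{eq:gap}
\Phi(\bar X)-\Phi(v)=\sum_{i,j}M_{ij}\langle v_i-\bar x_iv_0,\ v_j-\bar x_jv_0\rangle .
\end{equation}
In particular, flipping $\bar x_i$ decreases $\Phi$ by $4\bar d_i$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The objective is affine in $v_i$, with gradient twice the right side of~\eqref{eq:stat}. For a binary point this gradient is a multiple of $v_0$. Optimality in $v_i$ therefore gives~\eqref{eq:stat} in both problems. For the SDP, take $U\in\mathbb R^n$ and a unit vector $v'$ orthogonal to $v_0,\dots,v_n$. Replacing each $v_i$, $i\in[n]$, by $\sqrt{1-t^2U_i^2}\,v_i+tU_iv'$ changes $\Phi$ by $-t^2U^T(D-B)U+O(t^4)$. This proves (a).

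For (b), note that $M\bar X=w$. The right side of~\eqref{eq:gap} thus equals $\sum_i\bar d_i-\langle B,Z\rangle-2w^TX+w^T\bar X$, and $\sum_i\bar d_i=\bar X^TB\bar X+w^T\bar X$.
\end{proof}

\begin{Lemma}\label{lem:bulk}
Let $\tilde D=\diag(\tilde d_i)$ satisfy $\min_i\tilde d_i\ge(m-2\epsilon)\ell$ and $\|\tilde d-f\|^2=o(n)$. If $|Q|\le n/\ell^2$, then for all $U\in\mathbb R^n$,
\[
U^T(\tilde D-B)U\ge(m-3\epsilon)\ell\,\|U_Q\|^2+c\|U\|^2 .
\]
\end{Lemma}

\begin{proof}
Let $\tilde w=(\tilde D-B)\one$. The entries of $(A-B)\one$ are $O(\ell n^{-1/3})$, so $\|\tilde w-w\|^2=o(n)$. Since $\liminf\lambda>0$, Lemma~\ref{lem:geo}(c) also holds for $\tilde w$. Write $U=t\one+V$ with $V\perp\one$. Then
\[
U^T(\tilde D-B)U=t^2\one^T\tilde w+2t(\tilde w-\lambda\one)^TV+V^T(\tilde D-B)V .
\]
The first term is at least $c\lambda nt^2$. The second has absolute value at most $o(1)(\lambda nt^2+\ell\|V\|^2)$. For the third, use Lemma~\ref{lem:geo}(b) and $|X^{*T}V|/\sqrt n\le\|V_{Q^c}\|+\|V\|/\ell$. Together these give
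\[
U^T(\tilde D-B)U\ge cnt^2+(m-2\epsilon-o(1))\ell\|V_Q\|^2+(m-\nu-2\epsilon-o(1))\ell\|V_{Q^c}\|^2 .
\]
The claim follows because $\|U\|^2=nt^2+\|V\|^2$ and
\[
\ell\|U_Q\|^2\le(1+\ell^{-1/2})\ell\|V_Q\|^2+(1+\ell^{1/2})\ell|Q|t^2=(1+o(1))\ell\|V_Q\|^2+o(n)t^2 . \qedhere
\]
\end{proof}

For an optimizer, let $e_j\triangleq v_j-v_0$, $\|e_P\|^2\triangleq\sum_{j\in P}\|e_j\|^2$ and $(Ae)_i\triangleq\sum_jA_{ij}e_j$. The next lemma is the main estimate. It needs no assumption on $\eta$.

\begin{Lemma}\label{lem:loc}
For every optimizer and every node $i$,
\begin{gather}
\|e_{N_2(i)\cap\cR}\|^2=O(1/\ell),\label{eq:loc1}\\
d_iv_i=\sum_jA_{ij}v_j+w_iv_0+O(n^{-c})=f_iv_0+O(1).\label{eq:loc2}
\end{gather}
Consequently $d_i=|f_i|+O(1)$, and $\|v_i-\sgn(f_i)v_0\|=O(1/\delta)$ if $i$ is not soft.
\end{Lemma}

\begin{proof}
We first bound the total error. Apply~\eqref{eq:gap} with $\bar X=\one$, for which $\bar d_i=f_i+o(1)$. The left side is nonpositive. Let $\tilde d_i=\bar d_i$ on $\cR$ and $\tilde d_i=m\ell$ on $\cE$. This changes at most $n^{1-c_0}$ entries, each by $O(\ell)$, so Lemma~\ref{lem:bulk} applies. Using it in each coordinate of the vectors $e_j$ gives $0\ge c\|e_{[n]}\|^2-C\ell|\cE|$. Hence, for a constant $\gamma\in(0,\frac14)$,
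\begin{equation}\label{eq:global}
\|e_{[n]}\|\le n^{1/2-\gamma}.
\end{equation}
It follows that
\[
\tau\Big\|\sum_{j\ne i}x_j^*v_j\Big\|\le\tau\big(n^{2/3}+1+\sqrt n\,\|e_{[n]}\|\big)\le n^{-\gamma/2}.
\]
With~\eqref{eq:stat}, this proves the first equality in~\eqref{eq:loc2}. Equivalently,
\begin{equation}\label{eq:fix}
\|d_jv_j-f_jv_0-(Ae)_j\|\le n^{-\gamma/2},\qquad j\in[n].
\end{equation}
The triangle inequality gives
\begin{equation}\label{eq:norm}
\big|d_j-|f_j|\big|\le\|d_jv_j-f_jv_0\|,\qquad |f_j|\,\|v_j-\sgn(f_j)v_0\|\le2\|d_jv_j-f_jv_0\| .
\end{equation}
Thus every regular $j$ satisfies $\|e_j\|\le\frac C\ell\|(Ae)_j\|+n^{-\gamma/2}$.

Now fix $i$. Write $N_r=N_r(i)$, $z_r=\|e_{N_r}\|$ and $r_1=\lfloor(1-\gamma)\ell/\log\ell\rfloor$. For $r\le r_1$ we have $|N_r|\le(C\ell)^r\le n/\ell$. All neighbors of $N_r$ lie in $N_{r+1}$, so Lemma~\ref{lem:geo}(b) gives, for $r<r_1$,
\begin{equation}\label{eq:contract}
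\|e_{N_r\cap\cR}\|\le\chi z_{r+1}+n^{-\gamma/2}(C\ell)^{r/2},\qquad\chi\triangleq C\ell^{-1/2}.
\end{equation}
For $r\ge r_0$, the set $N_r$ is covered by the balls of radius $r_0$ with centers in $N_{r-r_0}$. By Lemma~\ref{lem:geo}(d), $|N_r\cap\cE|\le K\max\{1,(C\ell)^{r-r_0}\}$ for all $r$. Since $\|e_j\|\le2$ and $\ell^{r_0}=n^{c_0+o(1)}$, we obtain
\[
z_r\le\chi z_{r+1}+2\sqrt K+n^{-c}(C\ell)^{r/2},\qquad r<r_1 .
\]
Iterate this inequality from $r=3$, and bound $z_{r_1}$ by~\eqref{eq:global}:
\[
z_3\le\chi^{r_1-3}n^{1/2-\gamma}+4\sqrt K+n^{-c}\sum_{r=3}^{r_1-1}\chi^{r-3}(C\ell)^{r/2}.
\]
Because $r_1=o(\ell)$, we have $C^{r_1}=n^{o(1)}$. Hence $\chi^{r_1-3}=n^{-(1-\gamma)/2+o(1)}$, and the first term is $n^{-\gamma/2+o(1)}$. The sum is at most $r_1\ell^{3/2}C^{r_1}=n^{o(1)}$. Therefore $z_3=O(1)$, and~\eqref{eq:contract} with $r=2$ gives~\eqref{eq:loc1}.

By the Cauchy--Schwarz inequality on the regular neighbors, $\|(Ae)_i\|\le\sqrt{C\ell}\cdot O(\ell^{-1/2})+2K=O(1)$. This completes~\eqref{eq:loc2}. The last claims follow from~\eqref{eq:norm}.
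\end{proof}

We now eliminate the regular nodes. Write $v_j=x_jv_0+u_j$ with $u_j\perp v_0$, so that $x_j^2+\|u_j\|^2=1$.

\begin{Lemma}\label{lem:eff}
For every optimizer and every exceptional node $i$,
\begin{align}
d_ix_i&=g_i+\sum_{j\in\cE}A_{ij}x_j+o(1),\label{eq:long}\\
(d_i-\kappa_i)u_i&=\sum_{j\in\cE}A_{ij}u_j+o(1).\label{eq:trans}
\end{align}
For an optimal solution of~\eqref{eq:SDP}, in addition,
\begin{equation}\label{eq:star}
d_i\ge\kappa_i-o(1).
\end{equation}
\end{Lemma}

\begin{proof}
Since $1-x_j=\|e_j\|^2/2$, the bound~\eqref{eq:loc1} gives $\sum_{j\in\cR_i}(1-x_j)=O(1/\ell)$. The component of~\eqref{eq:loc2} along $v_0$ then gives~\eqref{eq:long}.

Take the component of~\eqref{eq:loc2} orthogonal to $v_0$, first at $i$ and then at each $j\in\cR_i$. This yields
\[
d_iu_i=\sum_{j\in\cE}A_{ij}u_j+\sum_{j\in\cR_i}\frac{A_{ij}}{d_j}\sum_kA_{jk}u_k+o(1).
\]
We split the double sum according to $k$. The terms with $k=i$ give $(\kappa_i+o(1))u_i$, because $d_j=f_j+O(1)$ implies $\sum_{j\in\cR_i}1/d_j=\kappa_i+O(1/\ell)$. At most $K$ other exceptional nodes $k$ occur, each through at most two nodes $j$, so they contribute $O(1/\ell)$. The regular nodes $k$ contribute at most
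\[
\Big(\sum_{j\in\cR_i}d_j^{-2}\Big)^{1/2}\,\|A_{N_2(i)N_2(i)}\|\,\|e_{N_2(i)\cap\cR}\|=O(\ell^{-1/2}).
\]
This proves~\eqref{eq:trans}.

For~\eqref{eq:star}, test $D-B\succeq0$ on the vector with $U_i=1$, $U_j=A_{ij}/d_j$ for $j\in\cR_i$, and zero elsewhere. Its $\ell_1$ norm is bounded, so replacing $B$ by $A$ costs $O(\tau)$. The edges inside $\cR_i$ contribute at most $C\sqrt\ell\,\|U_{\cR_i}\|^2=O(\ell^{-1/2})$. Hence $0\le d_i-\sum_{j\in\cR_i}1/d_j+o(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:round}}\label{app:round}

Define
\[
h_i\triangleq w_i+\sum_jA_{ij}\sgn(f_j).
\]
Since $h_i\in\pm\lambda+\mathbb Z$, we have $|h_i|\ge\theta_n$. We claim that every optimizer has $\sgn(x_i)=\sgn(h_i)$ for all $i$.

Only exceptional neighbors of $i$ can have $f_j<0$, so $|h_i-f_i|\le2K$. If $i$ is not soft, Lemma~\ref{lem:loc} gives $x_i=\sgn(f_i)+o(1)=\sgn(h_i)+o(1)$. If $i$ is soft, then by Lemma~\ref{lem:geo}(e) none of its at most $K$ exceptional neighbors is soft. They satisfy $x_j=\sgn(f_j)+o(1)$ and $u_j=o(1)$, and Lemma~\ref{lem:eff} becomes
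\begin{equation}\label{eq:single}
d_ix_i=h_i+o(1),\qquad(d_i-\kappa_i)u_i=o(1).
\end{equation}
As $d_i\ge0$ and $\theta>0$, the first relation proves the claim.

Applied to~\eqref{eq:ML}, the claim shows that $\bar X=\sgn(h)$ is the unique maximizer. Applied to~\eqref{eq:SDP}, it gives $\sgn(\widehat X)=\bar X$. For an integer $k$ and $\lambda\notin\mathbb Z$, the sign of $k\pm\lambda$ depends on $\lambda$ only through $\lfloor\lambda\rfloor$. The same is therefore true of $\sgn(f)$ and of $\sgn(h)$.

It remains to prove~\eqref{eq:formula}. The margin $\Delta_i$ is the multiplier $d_i$ of the binary optimizer. If $i$ is not soft, then $\Delta_i\ge\delta-O(1)$, so the minimum in~\eqref{eq:formula} is $1$, as required. If $i$ is soft, then $\Delta_i=|h_i|+o(1)$ by~\eqref{eq:single}.

Consider an SDP solution at a soft node. By the second relation in~\eqref{eq:single}, one of $|d_i-\kappa_i|$ and $\|u_i\|$ is $o(1)$. In the first case, $d_i\ge|h_i|-o(1)$ gives $d_i=\max\{|h_i|,\kappa_i\}+o(1)$. In the second case $|x_i|=1-o(1)$, and~\eqref{eq:star} together with $\kappa_i=O(1)$ gives $|h_i|\ge\kappa_i-o(1)$. In both cases
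\[
|x_i|=\frac{\Delta_i}{\max\{\Delta_i,\kappa_i\}}+o(1).
\]
Finally,
\[
\frac{k_i-K}{(m+\epsilon)\ell}\le\kappa_i\le\frac{k_i}{(m-\epsilon)\ell}.
\]
Replacing $\kappa_i$ by $k_i/(m\ell)$ thus changes the ratio by at most $2\epsilon/m+o(1)$. Since $\epsilon$ can be taken arbitrarily small,~\eqref{eq:formula} follows.

\section{Proof of Theorem~\ref{thm:roundconv}}\label{app:roundconv}

Take the pair of nodes in Lemma~\ref{lem:plant}(b), call them $1$ and $2$, and put $\kappa=s_0/m>0$. We claim that every optimal solution of~\eqref{eq:SDP} satisfies
\begin{equation}\label{eq:pair}
x_1=\frac\theta{2+\kappa}+o(1),\qquad x_2=-\frac\theta{2+\kappa}+o(1).
\end{equation}
The multipliers $d_1,d_2$ are bounded by Lemma~\ref{lem:loc}, and $u_1,u_2$ may be placed in a fixed plane. By compactness, it suffices to identify the limit points of $(d_r,x_r,u_r)_{r=1,2}$. By Lemma~\ref{lem:eff}, any limit point satisfies $d_1,d_2\ge\kappa$ and
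\begin{equation}\label{eq:limit}
d_1x_1=\theta+x_2,\qquad d_2x_2=-\theta+x_1,\qquad (d_1-\kappa)u_1=u_2,\qquad (d_2-\kappa)u_2=u_1 .
\end{equation}
The $2\times2$ principal minor of $D-B\succeq0$ also gives $d_1d_2\ge1$.

If one of $u_1,u_2$ vanishes, then both do, and $x_1,x_2\in\{\pm1\}$. Then $d_1=\theta x_1+x_1x_2>0$ forces $x_1=x_2$. This gives $d_1d_2=1-\theta^2<1$, a contradiction.

Hence both are nonzero, and $d_1=\kappa+t$, $d_2=\kappa+1/t$, $u_2=tu_1$ for some $t>0$. In particular $d_1d_2>1$ and $d_1+d_2>2$. The first two equations in~\eqref{eq:limit} give
\[
x_1=\frac{\theta(d_2-1)}{d_1d_2-1},\qquad x_2=-\frac{\theta(d_1-1)}{d_1d_2-1}.
\]
Since $v_1$ and $v_2$ are unit vectors,
\[
(1-t^2)\|u_1\|^2=x_2^2-x_1^2=\frac{\theta^2(t-1/t)(d_1+d_2-2)}{(d_1d_2-1)^2}.
\]
The outer expressions have opposite signs unless $t=1$. Thus $d_1=d_2=1+\kappa$, which proves~\eqref{eq:pair}.

The rounded vector $\bar X=\sgn(X)$ therefore has $\bar x_1=1$ and $\bar x_2=-1$. By Lemma~\ref{lem:loc}, it equals $1$ on all regular nodes. In particular $\tau|X^{*T}\bar X|\le\tau(n^{2/3}+2|\cE|)=o(1)$. In the notation of Lemma~\ref{lem:opt}(b),
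\[
\bar d_1=g_1-1+o(1)=\theta-1+o(1)<0 .
\]
Flipping $\bar x_1$ strictly increases the objective.

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

If $\eta>1$, then by Lemma~\ref{lem:ld}(b) there is no soft node with high probability. Otherwise $\eta\le1<\zeta$, so $\theta m>s_0$, and we can choose $s\in(s_0,\theta m)$ with $\psi(s)>1$. By Lemma~\ref{lem:ld}(b), with high probability every soft node has degree at most $s\ell$. Put $m'\triangleq m-3\epsilon$. In the second case, take $\epsilon$ small enough that $s/m'<\theta$.

Let $\bar X$ be any maximizer of~\eqref{eq:ML}, with multipliers $D=\diag(d_i)$. By~\eqref{eq:gap}, the theorem follows if $D-B$ is positive definite. Lemma~\ref{lem:loc} shows that $\bar x_j=1$ on $\cR$, that $d_i=|f_i|+O(1)$, and that
\begin{equation}\label{eq:lattice}
d_i=|w_i+(A\bar X)_i|+O(n^{-c})\ge\theta-o(1).
\end{equation}

Let $Q$ be the set of regular nodes with an exceptional neighbor. Then $|Q\cup\cE|\le C\ell n^{1-c_0}$. Put $\tilde d_i=d_i$ on $\cR$ and $\tilde d_i=m\ell$ on $\cE$. The difference $\tilde d_i-f_i$ is $O(n^{-c})$ outside $Q\cup\cE$ and $O(\ell)$ inside, so Lemma~\ref{lem:bulk} applies. For vectors supported on $\cR$, it gives
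\[
U_\cR^T(D-B)_{\cR\cR}U_\cR\ge m'\ell\|U_Q\|^2+c\|U_\cR\|^2 .
\]
In the terms of $U^T(D-B)U$ with an index in $\cE$, replacing $B$ by $A$ costs at most $3\tau\sqrt{n|\cE|}\,\|U\|^2=o(1)\|U\|^2$. Completing the square gives
\[
m'\ell\|U_Q\|^2-2U_Q^TA_{Q\cE}U_\cE\ge-\frac{\|A_{Q\cE}U_\cE\|^2}{m'\ell}.
\]
Therefore
\begin{equation}\label{eq:schur}
U^T(D-B)U\ge c\|U_\cR\|^2+U_\cE^T(D_{\cE\cE}-\Gamma)U_\cE-o(1)\|U\|^2,\qquad
\Gamma\triangleq A_{\cE\cE}+\frac{A_{Q\cE}^TA_{Q\cE}}{m'\ell}.
\end{equation}

Each row of $A_{\cE\cE}$ has at most $K$ nonzero entries, and $\|A_{Q\cE}\|\le C\sqrt\ell$. Hence $\|\Gamma\|=O(1)$. Split $\cE$ into its soft and non-soft nodes. Since $\eta>\frac12$, two soft nodes are not adjacent and have no common neighbor. The soft block of $\Gamma$ is thus diagonal, with entries at most $s/m'$. By~\eqref{eq:lattice}, the soft block of $D_{\cE\cE}-\Gamma$, if present, is at least $(\theta-s/m'-o(1))\mathbf I$. The non-soft block is at least $(\delta-O(1))\mathbf I$, and the off-diagonal block has bounded norm. Since $\delta\to\infty$, it follows that $D_{\cE\cE}-\Gamma\succeq c\mathbf I$. By~\eqref{eq:schur}, $D-B$ is positive definite.

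\section{Proof of Theorem~\ref{thm:tightconv}}\label{app:tightconv}

It suffices to show that~\eqref{eq:SDP} has no binary optimal solution. Indeed, if an optimal $\widehat Z$ has rank one, then $\widehat Z=\bar X\bar X^T$ with $\bar X$ binary. The constraint $\widehat Z\succeq\widehat X\widehat X^T$ forces $\widehat X=t\bar X$ with $|t|\le1$. The objective is affine in $t$, so one of $t=\pm1$ is also optimal.

Suppose first that $\zeta<1$. Choose $s>\max\{s_0,\theta m\}$ with $\psi(s)<1$, and take the node $i$ in Lemma~\ref{lem:plant}(a). For a binary optimal solution of~\eqref{eq:SDP}, equation~\eqref{eq:long} gives $d_i=\theta+o(1)$. On the other hand,~\eqref{eq:star} gives $d_i\ge s/m-o(1)$. This contradicts $s>\theta m$.

In the remaining case, $\zeta\ge1$ and $\eta<\frac12$. Then $\zeta>\eta$, which implies $\theta>0$. A binary optimal solution of~\eqref{eq:SDP} would equal its own rounding and would maximize~\eqref{eq:ML}. Theorem~\ref{thm:roundconv} excludes this with high probability.

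\end{document}
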